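\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{claimo}{Claim}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfg}{\mathbf{g}}

\begin{document}

\title{Exact conditions for robust boundary stabilization of coupled beams by velocity and shear-rate feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
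\maketitle

\begin{abstract}
A system of $n$ Euler--Bernoulli beams, coupled at the tips through a mass matrix $M$ and an invertible force matrix $F$, is studied under linear feedback of tip velocity and shear rate. We prove that the closed loop is exponentially stable, robustly with respect to $C^1$-small space- and time-dependent perturbations of the stiffness, if and only if the nominal loop is exponentially stable and a diagonal linear matrix inequality of size $n$ is feasible. The nominal rate and this inequality determine the exact worst-case rate. When $M^{-1}F$ is not diagonal, we also solve the design problem for this feedback law. Robustly stabilizing gains exist if and only if $\det F>0$, and we construct them. If $\det F<0$, nominally stabilizing gains exist if and only if the stiffnesses satisfy a Diophantine non-resonance condition. An example with six beams is exponentially stable for all constant stiffnesses, yet is destabilized by an arbitrarily small perturbation that vanishes as time grows.
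\end{abstract}

\section{Introduction}

A flexible robotic structure with several arms is modeled by fourth-order partial differential equations (PDEs) that interact through ordinary differential equations at the boundary. Stability of such a system is usually certified by a weighted energy, which leads to a linear matrix inequality (LMI). This leaves two questions. Does the failure of the LMI reveal a defect of the closed loop, or only of the Lyapunov functional? And for which plants can stabilizing gains be found at all?

For a beam without tip mass, velocity feedback gives exponential stability \cite{CDKP}. With a tip body it does not \cite{LM,Rao}. Conrad and Morg\"ul \cite{CM} obtained exponential stability of a beam with a tip mass by feeding back the rate of the shear force as well; see \cite{Guo} for the spectral analysis. Dissipative interconnections of beams are treated in \cite{AJ,Aug}, time-varying dissipative port-Hamiltonian systems in \cite{AL}, well-posedness of general boundary control systems of beam type in \cite{EJZ}, and dynamic controllers in \cite{FP}. The closest work is that of Cristofaro and Ferrante \cite{CF}, who applied the law of \cite{CM} to $n$ beams with an arbitrary invertible coupling matrix $F$. They gave a sufficient LMI for given gains, and left open the design of the gains and the analysis of parametric uncertainty.

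The present paper gives necessary and sufficient conditions for both problems. Theorem~\ref{th:robust} concerns arbitrary gains and perturbations of the stiffness that depend on space and time and are small in $C^1$. As their size tends to zero, the worst-case growth rate tends to the larger of two numbers: the nominal rate, and the optimal value of a diagonal LMI problem. In particular, the leading block of the inequality in \cite{CF} is \emph{necessary} for robust stability. Theorem~\ref{th:design} concerns plants that are actually coupled, meaning that $M^{-1}F$ is not diagonal. Such a plant is robustly stabilizable by this law exactly when $\det F>0$. If $\det F<0$, the nominal plant is stabilizable by this law exactly when its stiffnesses $\lambda_j$ satisfy
\begin{equation}\label{eq:nu}
\nu(\Lambda):=\inf_{o_1,\dots,o_n\ \mathrm{odd}}\ \max_{i,j}\big|\sqrt{\lambda_i}\,o_i^2-\sqrt{\lambda_j}\,o_j^2\big|>0 .
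\end{equation}

Necessity of diagonal scalings is classical when the uncertainty is an arbitrary time-varying operator in a ball of fixed radius \cite{MT,Sh,PT}. Here the uncertainty is a coefficient of the PDE and its size tends to zero. We use it to exchange energy among high-frequency modes of each beam, at rates prescribed by the dual solution of the LMI. For first-order hyperbolic systems, the gap between spectral and diagonal Lyapunov conditions is studied in \cite{CBA,CN}. Diophantine conditions are known in pointwise damping and in the control of networks \cite{AT,DZ}, where inputs are scarce. In Theorem~\ref{th:design} they appear although every beam is actuated.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:wp} proves well-posedness for all gains. Robust stability is characterized in Section~\ref{sec:robust}, and the design problem is solved in Section~\ref{sec:design}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

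\section{Model and setup}\label{sec:model}

The plant is
\begin{gather}
u_{tt}=-\Lambda(\Theta u_{xx})_{xx},\qquad x\in(0,1),\label{eq:pde}\\
M\dot v=Fq+w,\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,\label{eq:bc}
\end{gather}
where $u(x,t)\in\mathbb R^n$, the input is $w$, and
\[
v(t)=u_t(1,t),\qquad q(t)=(\Theta u_{xx})_x(1,t)
\]
are the tip velocity and shear. All matrices are real, with $\Lambda=\diag(\lambda_j)\succ0$, $M=M^T\succ0$ and $\det F\ne0$. The factor $\Theta(x,t)=\diag(\theta_j(x,t))$ describes the uncertainty, and $\Theta=I$ is the \emph{nominal} plant of \cite{CF}. For $0<\delta\le\frac12$, let $\cU_\delta$ be the set of smooth real diagonal $\Theta$ on $[0,1]\times[0,\infty)$ with
\[
d_\Theta(t):=\max_{j,x}\big(|\theta_j-1|+|\partial_x\theta_j|+|\partial_t\theta_j|\big)\le\delta\qquad\text{for all }t\ge0 .
\]
By \emph{gains} we mean real matrices $K,B$ with $\det B\neq0$, used in the law
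\begin{equation}\label{eq:law}
w=-Kv+B^{-1}\dot q .
\end{equation}
With $\eta=BMv-q$, the closed-loop boundary condition reads
\begin{equation}\label{eq:eta}
q=Cv-\eta,\qquad \dot\eta=-E\eta+Rv,
\end{equation}
where $C=BM$, $E=BF$ and $R=B(FBM-K)$. Put $N=M^{-1}F$. Then $E=CN$, and any invertible $C$ and any $R$ are obtained from the gains
\begin{equation}\label{eq:gains}
B=CM^{-1},\qquad K=FC-MC^{-1}R .
\end{equation}

The state is $y=(m,p,\eta)$, with $m=\Theta u_{xx}$ and $p=u_t$. We use the complex spaces
\begin{align*}
\cH&=L^2((0,1);\mathbb C^n)\times L^2((0,1);\mathbb C^n)\times\mathbb C^n,\\
\cD&=\{y\in\cH:\ m,p\in H^2,\ p(0)=p'(0)=m(1)=0\},
\end{align*}
and the standard norm of $\cH$. For $y\in\cD$ we write $v=p(1)$, $q=m'(1)$ and
\[
\cL_\Theta(t)y=\big(\Theta p''+\Theta_t\Theta^{-1}m,\ -\Lambda m'',\ -E\eta+Rv\big),\qquad \Gamma y=q-Cv+\eta .
\]
Let $\cA_\Theta(t)$ be the restriction of $\cL_\Theta(t)$ to the dense subspace $\ker\Gamma$, and let $\cA=\cA_I$. The closed loop is
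\begin{equation}\label{eq:abs}
\dot y=\cA_\Theta(t)y .
\end{equation}
We write $\He(A)=A+A^T$, and call a matrix \emph{positive stable} if its eigenvalues have positive real parts. The letter $c$ denotes positive constants that may change from line to line.

\begin{rmk}[The known sufficient condition]
The condition of \cite{CF} takes the form
\begin{equation}\label{eq:full}
\He\begin{bmatrix}PC&-P\\-SR&SE\end{bmatrix}\succ0,\qquad P\succ0\text{ diagonal},\quad S=S^T\succ0 .
\end{equation}
The quantities called $B,\eta,S$ in the operator and the inequality of \cite{CF} are our $FB$, $F\eta$ and $F^{-T}SF^{-1}$. The last matrix is taken diagonal there. We do not impose this restriction.
\end{rmk}

\section{Well-posedness}\label{sec:wp}

In this section and the next, $C,E,R$ may be any real $n\times n$ matrices.

\begin{claimo}\label{cl:wp}
For $\Theta\in\cU_{1/2}$, equation \eqref{eq:abs} defines an invertible evolution family $\cT_\Theta(t,t_0)$, $t,t_0\ge0$, and data in $\ker\Gamma$ give classical solutions. The following estimates hold with constants independent of $\Theta$. First,
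\begin{equation}\label{eq:growth}
\|\cT_\Theta(t,t_0)\|\le ce^{c|t-t_0|},
\end{equation}
and classical solutions satisfy $\int_0^T|v|^2dt\le c_T\|y(0)\|^2$. Second, every $z\in C^1([0,T];\cH)\cap C([0,T];\cD)$ satisfies
\begin{equation}\label{eq:approx}
\|z(T)-\cT_\Theta(T,0)z(0)\|\le c_T\max_{[0,T]}\big(\|\dot z-\cL_\Theta z\|+|\Gamma z|\big).
\end{equation}
\end{claimo}

The proof uses two multiplier identities. Given $y$ and $t$, recover $u$ from $u''=\Theta^{-1}m$ and $u(0)=u'(0)=0$, and set
\[
W_j=\int_0^1\Big(\frac{|m_j|^2}{\theta_j}+\frac{|p_j|^2}{\lambda_j}\Big)dx,\qquad
\Phi_j=\frac1{\lambda_j}\re\int_0^1(2xu_j'-u_j)\bar p_j\,dx .
\]
For a functional $V(t,y)$ and $y\in\cD$, let $\dot V$ be its derivative in the direction $(1,\cL_\Theta(t)y)$. In this sense $\dot u=p$.

\begin{lemma}\label{le:id}
For every $y\in\cD$,
\begin{align}
\dot W_j&=-2\re(\bar q_jv_j)+\int_0^1\frac{\partial_t\theta_j}{\theta_j^2}|m_j|^2dx,\label{eq:W}\\
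\dot\Phi_j&=\frac{|v_j|^2}{\lambda_j}-2W_j-\re\big[(2u_j'(1)-u_j(1))\bar q_j\big]+\int_0^1\frac{x\,\partial_x\theta_j}{\theta_j^2}|m_j|^2dx .\label{eq:Phi}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $j$. The first identity follows from $\re\int(\bar mp''-\bar pm'')=-\re(\bar qv)$. For the second, let $f=2xu'-u$. Then
\[
\dot\Phi=\frac1\lambda\re\int(2xp'-p)\bar p-\re\int f\bar m'' .
\]
The first term is $(|v|^2-2\|p\|^2)/\lambda$. Since $f(0)=0$ and $f'=u'+2xm/\theta$, integration by parts gives
\[
\re\int f\bar m''=\re(f(1)\bar q)+\int\frac{|m|^2}{\theta}+\int\Big(\frac x\theta\Big)_x|m|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:wp}]
Consider the quadratic forms
\[
V_\pm=\sum_j(W_j\mp\kappa\Phi_j)+\kappa'\|u\|_{L^2}^2+|\eta|^2 .
\]
By interpolation, $|\Phi_j|\le\epsilon\|y\|^2+c_\epsilon\|u\|^2_{L^2}$ for every $\epsilon>0$. Hence for each $\kappa$ we can choose $\kappa'$ so that $V_\pm$ is equivalent to $\|y\|^2$, uniformly in $t$ and $\Theta$. Also $|\partial_tV_\pm|\le cV_\pm$. Insert $q=Cv-\eta+\Gamma y$ in Lemma~\ref{le:id}. For large $\kappa$, the terms $\kappa|v_j|^2/\lambda_j$ dominate those coming from \eqref{eq:W}, and Young's inequality gives
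\begin{equation}\label{eq:V}
\pm\dot V_\pm\le-|v|^2+c\|y\|^2+c|\Gamma y|^2,\qquad y\in\cD .
\end{equation}
Thus $\pm\cA_\Theta(t)-c$ is dissipative for the norm $V_\pm(t,\cdot)^{1/2}$, and $s\mp\cA_\Theta(t)$ is injective for $s>c$. It is also onto. Indeed, after solving the differential equations for $m$ and $p$, the resolvent equation becomes a square linear system for $\eta$ and $4n$ constants of integration. So the Lumer--Phillips theorem applies for each $t$.

These generators have a common domain and are strongly $C^1$ in $t$. Their semigroups are quasi-contractive in norms whose ratio at times $t,t'$ is at most $e^{c|t-t'|}$. Under these hypotheses Kato's theorem gives an evolution family with classical solutions; see \cite{Kato} and \cite[Ch.~5, Thm.~4.8]{Pazy}. We apply it forward and backward in time.

Gronwall's lemma and \eqref{eq:V} give \eqref{eq:growth} and the bound on $v$. For \eqref{eq:approx}, apply the same argument to $z(t)-\cT_\Theta(t,0)y_0$ with $y_0\in\ker\Gamma$, and let $y_0\to z(0)$ in $\cH$.
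\end{proof}

\section{Robust exponential stability}\label{sec:robust}

Let $\cT(t)$ be the nominal group and $\sigma_0=\lim_{t\to\infty}t^{-1}\log\|\cT(t)\|$ its growth rate. The closed loop is \emph{nominally stable} if $\sigma_0<0$. It is \emph{robustly stable} if there are $\delta,c>0$ and $\gamma<0$ such that
\begin{equation}\label{eq:rob}
\|\cT_\Theta(t,t_0)\|\le ce^{\gamma(t-t_0)}\qquad\text{for all }\Theta\in\cU_\delta,\ t\ge t_0\ge0 .
\end{equation}
Define
\begin{equation}\label{eq:sig}
\sigma_*=\inf\big\{\sigma\in\mathbb R:\ \He(PC)+\sigma P\Lambda^{-1}\succ0\text{ for some diagonal }P\succ0\big\}.
\end{equation}
This number is finite, and the set in \eqref{eq:sig} is $(\sigma_*,\infty)$. It can be computed by bisection on an LMI.

\begin{theo}\label{th:robust}
Let the gains be arbitrary and let $\sigma_r=\max\{\sigma_0,\sigma_*\}$.
\begin{enumerate}
\item[(i)] For every $\gamma>\sigma_r$, estimate \eqref{eq:rob} holds for some $\delta,c>0$.
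\item[(ii)] For every $\delta\in(0,\frac12]$ there are $\Theta\in\cU_\delta$ with $\lim_{t\to\infty}d_\Theta(t)=0$ and a real $y_0\in\cH$ such that
\[
\limsup_{t\to\infty}\,t^{-1}\log\|\cT_\Theta(t,0)y_0\|=\sigma_r .
\]
\end{enumerate}
In particular, the closed loop is robustly stable if and only if it is nominally stable and
\begin{equation}\label{eq:lmi}
\He(PC)\succ0\quad\text{for some diagonal }P\succ0 .
\end{equation}
\end{theo}

The proof rests on four lemmas. The first gives the upper bound, and the others construct the worst perturbation.

\begin{lemma}\label{le:upper}
For every $\sigma>\sigma_*$ there is $c_\sigma$ such that, for all $T>0$,
\[
\lim_{\delta\to0}\ \sup_{\Theta\in\cU_\delta}\|\cT_\Theta(T,0)\|\le\|\cT(T)\|+c_\sigma e^{\sigma T}.
\]
\end{lemma}

\begin{proof}
Take $\delta_k\to0$, $\Theta^k\in\cU_{\delta_k}$, and unit vectors $f_k$, which we may assume converge weakly to some $f$. Estimate \eqref{eq:approx}, applied to nominal classical solutions, and density show that $\cT_{\Theta^k}(T,0)f\to\cT(T)f$. It remains to estimate $y_k(t)=\cT_{\Theta^k}(t,0)(f_k-f)$. Changing the data by $o(1)$, we may assume that these solutions are classical.

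We first show that $y_k(t)\rightharpoonup0$ for each $t$. If $y=(m,p,\eta)$ solves \eqref{eq:abs}, then $\tilde y=(\Theta^{-1}m,p,\eta)$ satisfies $\dot{\tilde y}=\cA y$. For a fixed resolvent $\cR$ of $\cA$ it follows that
\[
\tfrac{d}{dt}\cR\tilde y=\cA\cR\tilde y+\cA\cR(y-\tilde y).
\]
Since $\cA\cR$ is bounded, Duhamel's formula gives $\|\cR y_k(t)-\cT(t)\cR y_k(0)\|\le c_T\delta_k$. Thus $\cR y_k(t)\rightharpoonup0$. As $y_k(t)$ is bounded and $\cR$ is injective, $y_k(t)\rightharpoonup0$. By compactness, the corresponding quantities $\|u\|_{C^1}$, $|\eta|$ and $\Phi_j$ tend to zero for each $t$. They are uniformly bounded on $[0,T]$.

Take $P$ as in \eqref{eq:sig} and put $V=\sum_jP_{jj}(W_j-\sigma\Phi_j)$. In Lemma~\ref{le:id}, the terms quadratic in $v$ add up to $-v^*(\He(PC)+\sigma P\Lambda^{-1})v\le0$. Along $y_k$ we therefore have
\[
\dot V\le2\sigma V+c\Big(\delta_k\|y_k\|^2+\sum_j|\Phi_j|+(|v|+|\eta|)(|\eta|+\|u\|_{C^1})\Big).
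\]
The bracket tends to zero in $L^1(0,T)$, because $v$ is bounded in $L^2(0,T)$. Hence $V(T)\le e^{2\sigma T}V(0)+o(1)$. At both times $V=\sum_jP_{jj}W_j+o(1)$, and this sum is equivalent to $\|y_k\|^2$ with constants depending only on $P$ and $\Lambda$.
\end{proof}

From now on put $G=-2\Lambda C$. The next lemma is a form of the dual test for diagonal stability in \cite{BBP}.

\begin{lemma}\label{le:dual}
The eigenvalues of $G$ have real part at most $\sigma_*$. There is a nonzero $X\in\mathbb R^{n\times n}$ such that each row of $(\sigma_*I-G)X$ is orthogonal to the corresponding row of $X$.
\end{lemma}

\begin{proof}
With $Q=P\Lambda^{-1}/2$, the inequality in \eqref{eq:sig} reads $\He(Q(\sigma I-G))\succ0$. So $\sigma I-G$ is positive stable for $\sigma>\sigma_*$.

Suppose that $\He(Q(\sigma_*I-G))\succ0$ for a real diagonal $Q$ with entries of any sign. The inequality persists for $\sigma$ near $\sigma_*$. For $\sigma>\sigma_*$, Lyapunov's theorem then forces $Q\succ0$. Taking $\sigma<\sigma_*$ now contradicts \eqref{eq:sig}.

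Thus the linear space of matrices $\He(Q(\sigma_*I-G))$, with $Q$ diagonal, misses the open cone of positive definite matrices. By separation, it is orthogonal to a nonzero positive semidefinite matrix $XX^T$. This says that $(\sigma_*I-G)XX^T$ has zero diagonal.
\end{proof}

We recall the modes of a clamped--free beam. The positive roots $\beta_1<\beta_2<\cdots$ of $1+\cos\beta\cosh\beta=0$ satisfy $\beta_k=(k-\frac12)\pi+O(e^{-k})$. The real eigenfunctions $\phi_k$, with $\phi_k''''=\beta_k^4\phi_k$, form an orthonormal basis of $L^2(0,1)$ when normalized by $\phi_k(1)=2$. So do the functions $\psi_k=\phi_k''/\beta_k^2$, and
\begin{equation}\label{eq:psi}
\psi_k(x)=\sin\beta_k(1-x)-\cos\beta_k(1-x)+O\big(e^{-\beta_kx}+e^{-\beta_k(1-x)}\big).
\end{equation}

Consider one beam with constants $\lambda,\theta>0$. Let $L(m,p)=(\theta p'',-\lambda m'')$ act on pairs with $p(0)=p'(0)=m(1)=0$, and put
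\[
\omega_k=\sqrt{\lambda\theta}\,\beta_k^2,\qquad \bfe_k=\tfrac12\big(-\ii\sqrt{\theta/\lambda}\,\psi_k,\ \phi_k\big).
\]
Then $L\bfe_k=\ii\omega_k\bfe_k$ and $L\bar\bfe_k=-\ii\omega_k\bar\bfe_k$. Both modes have $v=1$ and $q=0$.

For $s\notin\mathcal P:=\{\pm\ii\omega_k\}$ there is a unique $\bfg(s)$ with $L\bfg=s\bfg$ and $q=1$. Integration by parts shows that its coefficients $m_l=\int m\psi_l$ and $p_l=\int p\phi_l$ satisfy $sm_l=\theta\beta_l^2p_l$ and $sp_l=-\lambda\beta_l^2m_l-2\lambda$. Hence
\[
\bfg(s)=-2\lambda\sum_l\Big(\frac{\bfe_l}{s-\ii\omega_l}+\frac{\bar\bfe_l}{s+\ii\omega_l}\Big).
\]
The expansion of $p$ converges in $H^2$, so $\bfg(s)$ has $v=-Y(s)$, where
\begin{equation}\label{eq:Y}
Y(s)=2\lambda\sum_l\Big(\frac1{s-\ii\omega_l}+\frac1{s+\ii\omega_l}\Big).
\end{equation}
Since $|\omega_k-\omega_l|\ge c|k^2-l^2|$, we have
\begin{equation}\label{eq:gap}
\sum_{l\ne k}\frac1{|\omega_k-\omega_l|}+\sum_l\frac1{\omega_k+\omega_l}\longrightarrow0\qquad(k\to\infty).
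\end{equation}
Consequently $\bfc_k:=\bfg(1+\ii\omega_k)+2\lambda\bfe_k$ satisfies
\begin{equation}\label{eq:c}
q=1,\qquad v=o(1),\qquad\|\bfc_k\|=o(1),\qquad L\bfc_k=(1+\ii\omega_k)\bfc_k-2\lambda\bfe_k .
\end{equation}
An additional index $j$ will refer to the $j$-th beam.

\begin{lemma}\label{le:packet}
Let $\Theta^0\in\cU_{1/2}$ be constant. Suppose that, along a sequence, $\varpi\to\infty$ and $\omega_{j,k_j}-\varpi\to0$ for every $j$. For fixed $\xi\in\mathbb C^n$ define elements of $\cD$, listing the $n$ beams and then $\eta$, by
\[
\cE\xi=\big((\xi_j\bfe_{j,k_j})_j,\,0\big),\qquad
\cF\xi=\cE\xi+\Big(\big((C\xi)_j\bfc_{j,k_j}\big)_j,\ \frac{R\xi}{\ii\varpi}\Big).
\]
Then
\[
\cF\xi=\cE\xi+o(1),\qquad \Gamma\cF\xi=o(1),\qquad(\cL_{\Theta^0}-\ii\varpi)\cF\xi=\cE G\xi+o(1).
\]
Moreover, the component $p$ of $\cF\xi-\cE\xi$ satisfies $\|p''\|=o(\varpi)$.
\end{lemma}

\begin{proof}
By \eqref{eq:c}, $\cF\xi$ has $v=\xi+o(1)$, $q=C\xi$ and $\eta=o(1)$. This gives the first two relations. The $j$-th beam of $(\cL_{\Theta^0}-\ii\varpi)\cF\xi$ is $-2\lambda_j(C\xi)_j\bfe_{j,k_j}+o(1)$, and its last component is $-E\eta+Rv-R\xi=o(1)$. The final assertion follows from $\|L\bfc_k\|=o(\omega_k)$.
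\end{proof}

So the amplitudes of $n$ modes with a common high frequency obey $\dot\xi=G\xi$ to leading order. We now couple $n+1$ such groups by a small modulation of the stiffness. The use of resonant modulations is familiar from quantum control \cite{Cha}.

\begin{lemma}\label{le:lower}
For all $T>0$ and $\delta\in(0,\frac12]$ there is $\Theta\in\cU_\delta$ with $\|\cT_\Theta(T,0)\|\ge\frac12e^{\sigma_*T}$.
\end{lemma}

\begin{proof}
The indices $a,b,a'$ range over $1,\dots,n+1$.

\emph{Step 1: exchange rates.} Take $X$ from Lemma~\ref{le:dual}, and let $\epsilon>0$. Let $X_\epsilon$ be $X$ with an additional column whose entries all equal $\epsilon$. Denote its columns by $\xi^a$ and its rows by $\chi_j^T$. Let $r_j^T$ be the rows of $[(\sigma_*I-G)X\ \ 0]$. Then $\chi_j\ne0$ and $r_j\perp\chi_j$. The real skew-symmetric matrix
\[
J^j=(r_j\chi_j^T-\chi_jr_j^T)/|\chi_j|^2
\]
therefore maps $\chi_j$ to $r_j$. With $\zeta^a_j=\sum_bJ^j_{ab}\xi^b_j$ we obtain
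\begin{equation}\label{eq:bal}
|\sigma_*\xi^a-G\xi^a-\zeta^a|\le c\epsilon ,
\end{equation}
where $c$ does not depend on $\epsilon$.

\emph{Step 2: the perturbation.} Choose $\alpha>0$ and odd positive integers $o_j$ such that the numbers
\[
\theta_j^0=\frac{\alpha^2}{\lambda_j(\pi o_j/2)^4}
\]
are within $\delta/2$ of $1$. This is possible for all large $\alpha$. We use the modes for $\Theta^0=\diag(\theta^0_j)$. For odd $\ell>0$, let $\bfe_j[\ell]\in\cD$ have $j$-th beam $\bfe_{j,k}$ with $2k-1=o_j\ell$, and all other components zero. Its frequency is $\alpha\ell^2+o(1)$ as $\ell\to\infty$, for every $j$.

Let $h$ be a large integer. From now on, $o(1)$ and $O(\cdot)$ refer to $h\to\infty$ with $\epsilon$ and $\alpha$ fixed, uniformly on $[0,T]$. Put
\[
\ell_a=2h^2+2ah+1,\qquad\varpi_a=\alpha\ell_a^2,\qquad \theta_j=\theta_j^0\,(1+\vartheta_j/\varpi_1),
\]
where
\[
\vartheta_j(x,t)=-4\ii\sum_{a\ne b}J^j_{ab}\cos\Big(\frac\pi2o_j(\ell_a-\ell_b)(1-x)\Big)e^{\ii(\varpi_a-\varpi_b)t}.
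\]
This function is real because $J^j$ is skew-symmetric. We have $\varpi_1\sim4\alpha h^4$, while $\vartheta_j=O(1)$, $\partial_x\vartheta_j=O(h)$ and $\partial_t\vartheta_j=O(h^3)$ uniformly for all $t\ge0$. Hence $\Theta\in\cU_\delta$ for large $h$, and $\Theta_t=o(1)$.

\emph{Step 3: an approximate solution.} Let $\cE_a,\cF_a$ be the maps of Lemma~\ref{le:packet} for the modes $\bfe_j[\ell_a]$ and the frequency $\varpi_a$. Set
\[
z_0(t)=\sum_ae^{(\sigma_*+\ii\varpi_a)t}\cF_a\xi^a .
\]
By that lemma, $\Gamma z_0=o(1)$ and
\begin{equation}\label{eq:z0}
\dot z_0-\cL_{\Theta^0}z_0=\sum_ae^{(\sigma_*+\ii\varpi_a)t}\cE_a(\sigma_*\xi^a-G\xi^a)+o(1).
\end{equation}
Next we compute the effect of
\[
(\cL_\Theta-\cL_{\Theta^0})y=\big((\Theta-\Theta^0)p''+\Theta_t\Theta^{-1}m,\,0,\,0\big).
\]
On $\cF_a\xi^a-\cE_a\xi^a$ it is $o(1)$, by Lemma~\ref{le:packet}. For $\bfe_j[\ell_{a'}]=(m,p,0)$ we have $\theta_j^0p''=\ii\varpi_1(1+o(1))m$, so the effect is $\ii\vartheta_j(m,0,0)+o(1)$. By \eqref{eq:psi}, multiplication of $m$ by twice the cosine in $\vartheta_j$ gives, up to $o(1)$ in $L^2$, the sum of the $m$-components of $\bfe_j[\ell_{a'}\pm(\ell_a-\ell_b)]$. For every mode, $(m,0,0)=\frac12(\bfe-\bar\bfe)$. Therefore $(\cL_\Theta-\cL_{\Theta^0})z_0$ equals, up to $o(1)$,
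\begin{equation}\label{eq:terms}
\sum_{j,\ a\ne b,\ a',\ \pm}J^j_{ab}\,\xi_j^{a'}\,e^{(\sigma_*+\ii(\varpi_a-\varpi_b+\varpi_{a'}))t}\,(\bfe_j-\bar\bfe_j)[\ell_{a'}\pm(\ell_a-\ell_b)] .
\end{equation}
The terms with $a'=b$, the sign $+$ and the unconjugated mode add up to
\[
\sum_ae^{(\sigma_*+\ii\varpi_a)t}\cE_a\zeta^a .
\]

Every other term has the form $e^{(\sigma_*+\ii\mu)t}f$, where $f$ is a bounded multiple of a mode with signed frequency $\mu'$. For an unconjugated mode,
\[
\mu'-\mu=2\alpha(\ell_a-\ell_b)(\pm\ell_{a'}-\ell_b)+o(1).
\]
For a conjugated mode, $\mu\sim\varpi_1$ and $\mu'\sim-\varpi_1$. So $|\mu-\mu'|\to\infty$ for all these terms. Moreover $\cL_\Theta f=\ii\mu'f+O(1)$ and $\Gamma f=O(1)$. Let $z_1$ be the sum of the corresponding functions
\[
\frac{e^{(\sigma_*+\ii\mu)t}f}{\ii(\mu-\mu')} ,
\]
whose number does not depend on $h$. Then $z_1=o(1)$ and $\Gamma z_1=o(1)$, and $\dot z_1-\cL_\Theta z_1$ reproduces these other terms of \eqref{eq:terms} up to $o(1)$.

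\emph{Step 4: conclusion.} By \eqref{eq:z0} and \eqref{eq:terms}, the function $z=z_0+z_1$ satisfies $\Gamma z=o(1)$ and
\[
\dot z-\cL_\Theta z=\sum_ae^{(\sigma_*+\ii\varpi_a)t}\cE_a(\sigma_*\xi^a-G\xi^a-\zeta^a)+o(1).
\]
From \eqref{eq:approx} and \eqref{eq:bal} we get $\|z(T)-\cT_\Theta(T,0)z(0)\|\le c_T\epsilon+o(1)$, with $c_T$ independent of $\epsilon$. The modes are orthogonal and have norm at least $\frac12$. Hence $\|z(t)\|=Ae^{\sigma_*t}+o(1)$, where $A\ge\frac12\|X\|>0$ does not depend on $t$ or $h$. It suffices to take $\epsilon$ small and then $h$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
(i) Choose $\sigma\in(\sigma_*,\gamma)$, and then $T$ with $\|\cT(T)\|+c_\sigma e^{\sigma T}<e^{\gamma T}$. The class $\cU_\delta$ is invariant under forward time shifts. By Lemma~\ref{le:upper}, $\|\cT_\Theta(t+T,t)\|\le e^{\gamma T}$ for all $t\ge0$ and $\Theta\in\cU_\delta$ if $\delta$ is small. Iterate and use \eqref{eq:growth}.

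(ii) We first find $\Theta$ and times $\tau_k\to\infty$ with $\tau_k\ge k$ and
\begin{equation}\label{eq:norms}
\liminf_k\tau_k^{-1}\log\|\cT_\Theta(\tau_k,0)\|\ge\sigma_r .
\end{equation}
If $\sigma_r=\sigma_0$, take $\Theta=I$. Otherwise let $t_k=2^{k^2}$ and $T_k=t_{k+1}-t_k$, and take $\Theta^k\in\cU_{\delta/(3k)}$ from Lemma~\ref{le:lower} for the time $T_k$. Put $\Theta=I$ on $[0,t_1]$, and on $[t_k,t_{k+1}]$ put
\[
\Theta(x,t)=I+\rho_k(t)\big(\Theta^k(x,t-t_k)-I\big).
\]
Here $\rho_k$ is a smooth cutoff supported in $(t_k,t_{k+1})$, equal to $1$ on $[t_k+1,t_{k+1}-1]$, with $|\rho_k'|\le2$. Then $d_\Theta\le\delta/k$ on $[t_k,t_{k+1}]$, and
\[
\cT_{\Theta^k}(T_k-1,1)=\cT_\Theta(t_{k+1}-1,0)\,\cT_\Theta(0,t_k+1).
\]
By \eqref{eq:growth}, $\|\cT_\Theta(t_{k+1}-1,0)\|\ge c^{-1}e^{\sigma_*T_k-ct_k}$. Since $t_k/t_{k+1}\to0$, this gives \eqref{eq:norms} with $\tau_k=t_{k+1}-1$.

By the uniform boundedness principle, there is $y_0$ with $\|\cT_\Theta(\tau_k,0)y_0\|\ge\|\cT_\Theta(\tau_k,0)\|/k$ for infinitely many $k$. Its real or its imaginary part then has upper growth exponent at least $\sigma_r$. The exponent is at most $\sigma_r$ by (i), because $d_\Theta(t)\to0$.

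Finally, (i) and (ii) show that robust stability means $\sigma_r<0$, and $\sigma_*<0$ is equivalent to \eqref{eq:lmi}.
\end{proof}

\section{Exponential stabilization}\label{sec:design}

We turn to the existence of gains. Recall the number $\nu(\Lambda)$ from \eqref{eq:nu}.

\begin{theo}\label{th:design}
Assume that $M^{-1}F$ is not diagonal.
\begin{enumerate}
\item[(i)] If $\det F>0$, there are gains, depending only on $M$ and $F$, for which \eqref{eq:full} is feasible and the closed loop is robustly stable for every $\Lambda$.
\item[(ii)] If $\det F<0$, no gains give robust stability. Gains that give nominal stability exist if and only if $\nu(\Lambda)>0$.
\end{enumerate}
\end{theo}

We need a test for nominal stability and a lemma on matrices. From now on the modes refer to $\Theta=I$. Put
\[
Y(s)=\diag(Y_j(s)),\qquad Z(s)=Y(s)^{-1},\qquad\Psi(s)=C-(sI+E)^{-1}R .
\]
By \eqref{eq:Y}, $Y_j$ and $Z_j$ have positive real part for $\re s>0$. Separating the pole nearest to $s$ in \eqref{eq:Y} and using \eqref{eq:gap}, we also get
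\begin{equation}\label{eq:Ybound}
|Y_j(s)|\le c\big(1+\dist(s,\mathcal P_j)^{-1}\big).
\end{equation}

\begin{lemma}\label{le:freq}
If $E$ is positive stable and $(Z+\Psi)^{-1}$ exists and is bounded on $\re s>0$, then $\sigma_0<0$.
\end{lemma}

\begin{proof}
Take $y_0=(m_0,p_0,\eta_0)\in\cD$ with $p_0(1)=0$ and $m_0'(1)=-\eta_0$. Such data are dense, and they lie in $\ker\Gamma$ for every $C$. Let $y$ be the nominal solution. Let $y^0$ be the solution with the same data for $C=E=I$ and $R=0$. Along $y^0$, identity \eqref{eq:W} gives $\sum_j\dot W_j\le-|v^0|^2+e^{-2t}|\eta_0|^2$. So $v^0$ and $q^0$ have norm at most $c\|y_0\|$ in $L^2(0,\infty)$.

The beams of $y-y^0$ start from rest. For large $\re s$, the Laplace transforms therefore satisfy $\hat v-\hat v^0=-Y(\hat q-\hat q^0)$. By \eqref{eq:eta}, $\hat q=\Psi\hat v-(sI+E)^{-1}\eta_0$. Hence
\[
(Z+\Psi)(\hat v-\hat v^0)=\hat q^0-\Psi\hat v^0+(sI+E)^{-1}\eta_0 .
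\]
The right-hand side lies in the Hardy space of the right half-plane. By the Paley--Wiener theorem, $v$ has norm at most $c\|y_0\|$ in $L^2(0,\infty)$, and then so do $\eta$ and $q$. By \eqref{eq:W}, $W_j$ and $|\Phi_j|$ stay below $c\|y_0\|^2$. By \eqref{eq:Phi},
\[
\dot\Phi_j\le-W_j+c(|v|^2+|q|^2).
\]
Thus $\int_0^\infty\|\cT(t)y_0\|^2dt\le c\|y_0\|^2$, and this extends to all $y_0\in\cH$. By Datko's theorem \cite[Ch.~4, Thm.~4.1]{Pazy}, square integrability of all trajectories implies exponential stability.
\end{proof}

\begin{lemma}\label{le:matrix}
Let $A\in\mathbb R^{n\times n}$ be invertible.
\begin{enumerate}
\item[(a)] If $\det A>0$, and either $n=1$ or $A\ne A^T$, there is a real $Q$ such that $QA$ is positive stable and $\He(Q)\succ0$.
\item[(b)] If $\det A<0$ and $A\ne A^T$, there is a real $Q$ such that $QA$ is positive stable and $\He(Q)$ is positive definite on every coordinate hyperplane.
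\end{enumerate}
\end{lemma}

\begin{proof}
We use a separation of scales, as in \cite{FF,Bal}. Write $A$ in blocks for an orthogonal splitting $\mathbb R^n=V_1\oplus V_2$. Jacobi's identity gives
\begin{equation}\label{eq:jac}
\det A_{11}=\det A\cdot\det(A^{-1})_{22}.
\end{equation}
If this is nonzero, the Schur complement of $A_{11}$ is $A_2=((A^{-1})_{22})^{-1}$. Suppose that $Q_1A_{11}$ and $Q_2A_2$ are positive stable, and put $Q=Q_1\oplus\epsilon Q_2$. Then $QA$ is positive stable for small $\epsilon>0$. Indeed, $\dim V_1$ of its eigenvalues tend to those of $Q_1A_{11}$. The others, divided by $\epsilon$, tend to those of $Q_2A_2$, because
\[
\epsilon^{-\dim V_2}\det(QA-\epsilon sI)\longrightarrow\det(Q_1A_{11})\det(Q_2A_2-sI).
\]
We also use that, for $2\le k\le n$, a nonsymmetric matrix has a nonsymmetric compression to an open dense set of $k$-dimensional subspaces. This holds because the vanishing of a nonzero skew form on a subspace is a proper algebraic condition.

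(a) We argue by induction. For $n=1$ take $Q=1$. For $n=2$ take $Q=I+\kappa(A^T-A)$. Then $\He(Q)=2I$ and $\det(QA)>0$. With the Frobenius norm,
\[
\operatorname{tr}(QA)=\operatorname{tr}A+\tfrac\kappa2\|A-A^T\|_{\rm F}^2 ,
\]
which is positive for large $\kappa$.

Let $n\ge3$. Suppose first that $z^TA^{-1}z>0$ for some unit vector $z$. Perturb $z$ so that $A_{11}$ is nonsymmetric for $V_1=z^\perp$. Then $A_2>0$, and $\det A_{11}>0$ by \eqref{eq:jac}. The induction hypothesis applies to both blocks.

Otherwise $\He(A^{-1})\preceq0$, so $A$ has no positive eigenvalue. Since $\det A>0$, $n$ is even, and so $n\ge4$. Choose a plane $V_2$ for which both $(A^{-1})_{22}$ and $A_{11}$ are nonsymmetric. A nonsymmetric real $2\times2$ matrix with semidefinite symmetric part has positive determinant. Hence $\det A_2>0$ and $\det A_{11}>0$, and the induction hypothesis applies again.

(b) Now $A$ has a negative eigenvalue, so $z^TA^{-1}z<0$ on a nonempty open set of unit vectors. Choose such a $z$ with all entries nonzero and, if $n\ge3$, with $A_{11}$ nonsymmetric for $V_1=z^\perp$. Then $A_2<0$ and $\det A_{11}>0$. Take $Q_1$ from (a) and $Q_2=-1$. The matrix $\He(Q_1\oplus0)$ is positive semidefinite with kernel $\mathbb Rz$. It is therefore positive definite on every coordinate hyperplane, and this persists for $Q=Q_1\oplus(-\epsilon)$ with small $\epsilon$.
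\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:design}]
Since $N$ is not diagonal, $n\ge2$ and there is a diagonal $P\succ0$ such that $A=NP^{-1}$ is nonsymmetric. Take $Q$ from Lemma~\ref{le:matrix} and put $C_0=P^{-1}Q$. Then $PC_0=Q$, and $E_0:=C_0N=P^{-1}(QA)P$ is positive stable.

\emph{Part (i).} Take $C=C_0$ and $R=0$ in \eqref{eq:gains}. Then $\Psi=C$, and $\re\xi^*P(Z+C)\xi\ge c|\xi|^2$ for $\re s>0$. Lemma~\ref{le:freq} and Theorem~\ref{th:robust} give robust stability for every $\Lambda$. If $S_0\succ0$ solves $\He(S_0E)=I$, then \eqref{eq:full} holds with $S$ a large multiple of $S_0$.

\emph{Part (ii), obstructions.} Suppose that $\det F<0$ and $\sigma_0<0$. For real $s>0$ consider the real matrix
\[
\Xi(s)=(sI+E)(I+CY(s))-RY(s).
\]
If $\Xi(s)q=0$ with $q\ne0$, then the beams $q_j\bfg_j(s)$ and $\eta=-(I+CY(s))q$ form an eigenvector of $\cA$ with eigenvalue $s$. So $\det\Xi$ has no positive zero. Now $Y(s)\to0$ both as $s\to0$ and as $s\to+\infty$. Hence $\det\Xi(s)$ is positive for large $s$ and tends to $\det E\ne0$ as $s\to0$. It follows that $\det E>0$. (This is a parity argument of the kind known in delayed feedback control \cite{Nak}.)

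Since $E=CN$ and $\det N<0$, we have $\det C<0$. So $G=-2\Lambda C$ has an eigenvalue $\sigma>0$, say $G\xi=\sigma\xi$ with $\xi\ne0$. By Lemma~\ref{le:dual}, $\sigma_*\ge\sigma>0$. Thus the loop is not robustly stable.

Suppose in addition that $\nu(\Lambda)=0$. There is then a minimizing sequence in \eqref{eq:nu} with all $o_j\to\infty$; if the infimum is attained, multiply a minimizer by odd integers. For $2k_j-1=o_j$ we have
\begin{equation}\label{eq:om}
\omega_{j,k_j}=\tfrac{\pi^2}4\sqrt{\lambda_j}\,o_j^2+o(1).
\end{equation}
So Lemma~\ref{le:packet} applies with $\Theta^0=I$. Estimate \eqref{eq:approx} for $z=e^{(\sigma+\ii\varpi)t}\cF\xi$ gives $\|\cT(T)\|\ge e^{\sigma T}$ for every $T$. This contradicts $\sigma_0<0$.

\emph{Part (ii), construction.} Let $\det F<0$ and $\nu(\Lambda)>0$. There are $\kappa,\kappa'>0$ such that
\begin{equation}\label{eq:coer}
|(D+C_0)\xi|\ge\kappa|\xi|\qquad(\xi\in\mathbb C^n)
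\end{equation}
for all diagonal $D$ with $\re D_{jj}\ge0$ for every $j$ and $\|D\|\ge\kappa'$. Otherwise there would be unit vectors $\xi^k\to\xi$ and such matrices $D^k$ with $(D^k+C_0)\xi^k\to0$ and $|D^k_{jj}|\to\infty$ for a fixed $j$. Then $\xi_j=0$ and $\re\xi^*Q\xi\le0$, contrary to Lemma~\ref{le:matrix}(b).

Put $\Pi_1=\diag(1,0,\dots,0)$, and take in \eqref{eq:gains}
\[
C=\epsilon C_0,\qquad R=-\tau\Pi_1,
\]
with small $\tau,\epsilon>0$. The term $R$ acts at high frequency like a weak spring on the first beam, and separates any frequencies that all beams share exactly. The matrix $E=\epsilon E_0$ is positive stable, and for $\re s>0$
\[
\Psi=\epsilon C_0+\tau(sI+\epsilon E_0)^{-1}\Pi_1,\qquad\|(sI+\epsilon E_0)^{-1}\|\le\frac c{|s|+\epsilon}.
\]
Here and below the constants do not depend on $\tau$ or $\epsilon$. We verify the hypothesis of Lemma~\ref{le:freq}. Let $s_0=\frac12\min_j\omega_{j,1}$.

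For $|s|\le s_0$ we have $\|Y(s)\|\le c|s|$. Thus $\|\Psi Y\|\le c(\epsilon+\tau)\le\frac12$, and $(Z+\Psi)^{-1}=Y(I+\Psi Y)^{-1}$ is bounded.

For $|s|\ge s_0$ the resolvent identity gives
\begin{equation}\label{eq:split}
Z+\Psi=\tilde Z+\epsilon\big(C_0+O(\tau)\big),\qquad\tilde Z=Z+\frac\tau s\,\Pi_1 .
\end{equation}
The diagonal entries of $\tilde Z$ have positive real part. We claim that $\|\tilde Z\|\ge c\tau$ for small $\tau$. By \eqref{eq:om} and $\nu(\Lambda)>0$, the function $\max_j\dist(s,\mathcal P_j)$ is bounded away from zero for large $|s|$. So its zero set $\bigcap_j\mathcal P_j$ is finite, and the function is bounded away from zero outside any open neighborhood of that set. At each point of the set, both $Z_1$ and $Z_2$ have simple zeros. We can therefore fix a bounded open neighborhood $\mathcal O$ of the set on which $|Z_1|\le c|Z_2|$. On $\mathcal O$,
\[
\tau/|s|\le|\tilde Z_1|+|Z_1|\le|\tilde Z_1|+c|\tilde Z_2| .
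\]
Outside $\mathcal O$, estimate \eqref{eq:Ybound} gives $\|Z\|\ge c$, so $\|\tilde Z\|\ge c-\tau/s_0$. This proves the claim.

Fix $\tau$ so small that the term $O(\tau)$ in \eqref{eq:split} has norm at most $\kappa/2$. Then take $\epsilon$ so small that $\|\tilde Z\|\ge\epsilon\kappa'$. Applying \eqref{eq:coer} to $D=\tilde Z/\epsilon$ gives $\|(Z+\Psi)^{-1}\|\le2/(\epsilon\kappa)$. Lemma~\ref{le:freq} completes the proof.
\end{proof}

\begin{rmk}[Design algorithm]
When $\det F>0$, the gains are $B=CM^{-1}$ and $K=FC$ with $C=P^{-1}Q$, where $Q$ comes from the recursion in Lemma~\ref{le:matrix}. Each step requires a subspace and a scalar parameter, checked by finite-dimensional eigenvalue tests. No knowledge of $\Lambda$ is needed. Conversely, \eqref{eq:full} implies $\det C>0$ and $\det E>0$, hence $\det F>0$. So for nondiagonal $N$, inequality \eqref{eq:full} is feasible for some gains exactly when robustly stabilizing gains exist.
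\end{rmk}

\begin{rmk}[The arithmetic condition]
The function $\nu$ is upper semicontinuous, and it vanishes when all the ratios $a_j=(\lambda_1/\lambda_j)^{1/4}$ are quotients of odd integers. Hence the set $\{\nu>0\}$ is meagre. For $n\ge3$ it nevertheless has full Lebesgue measure. Indeed, $\nu=0$ implies $\max_{j\ge2}\dist(oa_j,\mathbb Z)\le1/o$ for infinitely many $o$, and the Borel--Cantelli lemma applies because $\sum o^{-(n-1)}<\infty$. For $n=2$, $\nu=0$ means that
\[
\liminf_{o\to\infty,\ o\ \mathrm{odd}}\ o\cdot\dist\big(o(a_2+1)/2,\mathbb Z\big)=0 .
\]
This holds for almost every $a_2$ by Khintchine's theorem for odd denominators, a case of \cite{DS}.
\end{rmk}

\begin{rmk}[Uncoupled plants]
If $N$ is diagonal, the change of input $w\mapsto M^{-1}w$ splits the plant into $n$ single beams. If its diagonal entries are positive, the proof of (i) works with $C=P=I$. The obstructions in (ii) hold for every $N$. We do not characterize stabilizability when $N$ is diagonal with a negative entry.
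\end{rmk}

\section{Examples}\label{sec:ex}

\emph{a) Design for a plant with reversed forces.} Let $M=I$ and $F=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$. Lemma~\ref{le:matrix} with $P=I$ and $\kappa=3$ gives
\[
B=C=\begin{bmatrix}1&-3\\3&1\end{bmatrix},\qquad K=FC=\begin{bmatrix}2&4\\-3&-1\end{bmatrix}.
\]
Here $\He(C)=2I$, and $E=CF$ has trace $1$ and determinant $10$. The loop is robustly stable for every $\Lambda$.

\medskip
\emph{b) Dependence on arithmetic.} Let $M=I$ and $F=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. For $\Lambda=\diag(4,1)$ we have $|2o_1^2-o_2^2|\ge1$, so nominally stabilizing gains exist. For $\Lambda=\diag(81,1)$ the choice $(o_1,o_2)=(1,3)$ gives $\nu=0$, so none exist.

\medskip
\emph{c) Stability for all constant stiffnesses does not imply robust stability.} This example parallels the gap found in \cite{CBA} for hyperbolic systems of six or more equations. Let $n=6$, let $\Sigma$ be the cyclic shift of coordinates, and let $\Pi$ be the orthogonal projection onto the range of the isometry
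\[
z\in\mathbb C^3\longmapsto\tfrac12(z_1+z_2,\ z_1-z_2,\ z_2+z_3,\ z_2-z_3,\ z_3+z_1,\ z_3-z_1).
\]
The matrix $\Pi$ is real and its diagonal entries all equal $\frac12$. Put $\mathcal K=\Sigma\Pi$.

We claim that $I+\Delta\mathcal K$ is invertible for every complex diagonal $\Delta$ with $\|\Delta\|\le1$. If $\xi=-\Delta\Sigma\Pi\xi$, then $|\xi|\le|\Pi\xi|$, so $\xi=\Pi\xi$. Comparing entries around the cycle shows that all $|\xi_j|$ are equal. The corresponding $z_1,z_2,z_3$ are then mutually orthogonal vectors of equal length in $\mathbb C=\mathbb R^2$. So they vanish, which proves the claim. By compactness, the inverses are uniformly bounded.

Set $C_1=(I-\mathcal K)(I+\mathcal K)^{-1}$. For diagonal $D$ with $\re D_{jj}\ge0$,
\[
D+C_1=(D+I)(I+\Delta\mathcal K)(I+\mathcal K)^{-1},\qquad\Delta=(D+I)^{-1}(D-I).
\]
So $(D+C_1)^{-1}$ is bounded uniformly in $D$. The same holds for $C=C_1-\tau I$ if $\tau>0$ is small. Take
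\[
M=F=I,\qquad K=B=C .
\]
Then $R=0$, and $E=C$ is positive stable, as one sees by taking $D=sI$. By Lemma~\ref{le:freq}, the nominal loop is exponentially stable for \emph{every} $\Lambda$.

On the other hand, for diagonal $P$,
\[
(I+\mathcal K)^T\He(PC_1)(I+\mathcal K)=2(P-\Pi\Sigma^TP\Sigma\Pi).
\]
The product of this matrix with $\Pi$ has trace $\operatorname{tr}P-\operatorname{tr}(\Sigma^TP\Sigma)=0$. So $\He(PC_1)$ is never positive definite, and $\sigma_*\ge2\tau\min_j\lambda_j>0$. By Theorem~\ref{th:robust}, for every $\Lambda$ there is an arbitrarily small perturbation, vanishing as $t\to\infty$, under which some solution has a positive upper growth exponent.

\section{Conclusions}\label{sec:concl}

For coupled beams with tip masses under the law \eqref{eq:law}, the diagonal inequality \eqref{eq:lmi} is exactly what must be added to nominal stability to obtain robustness against $C^1$-small space- and time-dependent changes of stiffness. When $M^{-1}F$ is not diagonal, the sign of $\det F$ decides whether robustly stabilizing gains exist. Together with the number $\nu(\Lambda)$, it also decides whether nominally stabilizing gains exist. Our worst-case perturbations depend on both $x$ and $t$ and have large second time derivatives. The exact criterion for spatially uniform perturbations, or for perturbations that are small in stronger norms, is left open.

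\end{document}
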